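# A SHORT PROOF THAT HARMONIC GREEDY TRIPLETS RECOVER EVOLUTIONARY TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Csűrös and Kao that their Harmonic Greedy Triplets algorithm recovers the topology and edge lengths of a Jukes-Cantor tree from short sequences. The algorithm, the order of the sample size and the accuracy are those of the original theorem. Probability enters only through Hoeffding's inequality for pairs of leaves. The greedy choice is then controlled by a local invariant on triplets.

## 1. Introduction.

The evolutionary distance between two taxa becomes exponentially harder to estimate as it grows. An algorithm that works with short sequences must therefore rely on taxa that are close together, a principle developed by Erdős *et al.* [5]. The *Harmonic Greedy Triplets* (HGT) algorithm of Csűrös and Kao [2] does this by inserting one leaf at a time, always through the usable triplet of greatest harmonic mean closeness. Their main result [2, Theorem 3.3] states, in the notation of §2, that sequences of length

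$$
\mathcal O\left(\frac{\log\frac1\delta+\log n}{(1-\alpha g)^{4d+8}f^2\lambda^2}\right)
$$

let HGT find, with probability at least $1-\delta$, the true topology and every edge length to within $-\lambda\ln(1-\alpha f)$.

The proof is only sketched in [2]. The closest earlier work, and the simplest complete argument we know of, is the journal version [3], which treats a faster variant called Fast-HGT. Its probabilistic part rests on three tail bounds for nonlinear statistics of triplets, each proved in an appendix (Lemmas 2.5, 2.7 and 2.8). Its combinatorial core (Lemma 3.5) finds a usable triplet through cases and subcases, with a threshold obtained by solving three inequalities. Other work gives guarantees of the same kind for different algorithms [1, 4, 6, 8, 9], but those results do not describe what HGT does.

This paper simplifies both parts of the analysis. We need no tail bound for triplets, because one additive error bound for pairs shows that HGT is greedy up to a factor $1.1$ with respect to the true tree. For the combinatorial part, we show that such a process keeps its triplets *tame*. Roughly, this means that from each relevant node, the distant leaves of a triplet all lie in one direction. The next triplet is then found by a single walk along an edge. The walk needs no special case for pendant edges, or for the doubly long edge through the root.

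Several ingredients are not new. Uniform error bounds for pairs are standard in this area [5, 8]. Lemma 3.2 below follows the treatment of Split-Edge in [2, 3]. The facts that adjacent nodes share a defining leaf, and that the smaller of two terms in a harmonic sum is at most half the sum, are used in [3, Lemma 3.1 and Corollary 2.4]. The contribution here is the tameness invariant, with Lemmas 3.3 and 3.4. The only result used without proof is Hoeffding's inequality.

Section 2 sets up the model. Section 3 describes the algorithm and proves the theorem. Section 4 records two by-products.

## 2. Model and techniques.

### 2.1. Model of sequence evolution.

Fix an alphabet of $m\ge2$ symbols and put $\alpha=m/(m-1)$. Let $T$ be a rooted binary tree with $n\ge3$ leaves, whose edges have mutation probabilities

$$0<f\le p_e\le g<1/\alpha .$$

The root carries an arbitrary sequence of length $\ell$. Independently for each position and each edge $e$, the child inherits the parent's symbol with probability $1-p_e$. Otherwise it receives one of the other symbols, chosen uniformly. Only the leaf sequences are observed.

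The *topology* $\Psi=\Psi(T)$ is the unrooted tree in which the two edges at the root are merged. Its internal nodes have degree three. The *closeness* and the *distance* of nodes $U,V$ are

$$
\sigma_{UV}=\prod_e(1-\alpha p_e),\qquad \Delta_{UV}=-\ln\sigma_{UV},
$$

where $e$ runs over the path from $U$ to $V$ in $T$. Write

$$\gamma=1-\alpha g,\qquad \mu=-\ln(1-\alpha f)\ge\alpha f .$$

Every edge of $\Psi$, including the merged one, has length at least $\mu$ and closeness at least $\gamma^2$.

### 2.2. Probabilistic techniques.

For leaves $X,Y$, give each position the score $1$ if their symbols agree and $-1/(m-1)$ otherwise. Let $\hat\sigma_{XY}$ be the average score. Put $\hat\Delta_{XY}=-\ln\hat\sigma_{XY}$ if $\hat\sigma_{XY}>0$, and $\hat\Delta_{XY}=\infty$ otherwise.

**LEMMA 2.1.** *Let $\eta>0$. With probability at least $1-n^2\exp(-2\ell\eta^2/\alpha^2)$, all pairs of leaves satisfy $|\hat\sigma_{XY}-\sigma_{XY}|\le\eta$.*

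*Proof.* An edge $e$ can be viewed as copying the symbol with probability $1-\alpha p_e$ and otherwise redrawing it uniformly from the whole alphabet. With probability $\sigma_{XY}$, no edge between $X$ and $Y$ redraws, and the score is $1$. Otherwise one of the two symbols is uniform and independent of the other, and the expected score is $0$. So each score has mean $\sigma_{XY}$, in agreement with the definition of closeness in [2].

Hoeffding's inequality [7] says that an average of $\ell$ independent variables, each confined to an interval of length $\alpha$, differs from its mean by more than $\eta$ with probability at most $2\exp(-2\ell\eta^2/\alpha^2)$. Sum this over all pairs. □

### 2.3. Graph-theoretic techniques.

The *depth* of $T$ is the least $d$ such that, after any edge is deleted, each of its endpoints is within $d$ edges of a leaf of $T$ in its own component. Put $\theta=\gamma^{d+1}$.

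The *weight* of a leaf $X$ at a node $U$ of $\Psi$ is $\theta/\sigma_{UX}$. When $U$ is understood, the weights of $A,B,X,Y,Z$ are written $a,b,x,y,z$. A leaf is *near* $U$ if its weight is at most $10$, and *far* otherwise.

The three components of $\Psi-U$, for an internal node $U$, are the *branches* at $U$. By the definition of depth, each branch contains a leaf of weight at most $1$.

A *triplet* consists of three distinct leaves. Its *center* is the node at which they lie in three different branches. The *cost* of a pair $X,Y$ is $\theta^2/\sigma_{XY}$, which equals $xy$ at every node on the path between them. The cost $c(XYZ)$ of a triplet is the sum of the costs of its three pairs. Hence, if $X$ and $Y$ lie in different branches at $U$, the third branch contains a leaf $M$ with

$$
c(MXY)\le xy+x+y. \tag{2.1}
$$

A triplet $XYZ$ is *tame* at an internal node $U$ if

- **(T1)** its leaves that are far from $U$ all lie in one branch at $U$; and
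- **(T2)** $c(XYZ)\le14\max\{1,x,y,z\}$.

## 3. The HGT algorithm.

The algorithm takes a threshold $0<\Delta_{\min}\le\mu/2$. We write

$$\Delta_{\min}=\lambda\mu/2,\qquad 0<\lambda\le1 .$$

In [2] this relation is displayed as an inequality. As in [3], we let the parameter in the sample size measure the threshold actually used.

### 3.1. Triplet centers.

The distance from $X$ to the center $P$ of $XYZ$ is estimated by

$$
\hat\Delta_{XP}=\tfrac12\bigl(\hat\Delta_{XY}+\hat\Delta_{XZ}-\hat\Delta_{YZ}\bigr). \tag{3.1}
$$

This formula is exact for true distances. The estimated cost of the triplet is

$$\hat c(XYZ)=\theta^2\bigl(e^{\hat\Delta_{XY}}+e^{\hat\Delta_{XZ}}+e^{\hat\Delta_{YZ}}\bigr).$$

The harmonic mean of its estimated closenesses is $3\theta^2/\hat c(XYZ)$. HGT ranks triplets by decreasing harmonic mean, that is, by increasing $\hat c$, and needs no knowledge of $\theta$ to do so. A triplet with an infinite estimated distance ranks last and is never used.

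Call a triplet *cheap* if its cost is at most $132/\gamma^2$. Put

$$
\sigma_0=\frac{\theta^2\gamma^2}{132}=\frac{\gamma^{2d+4}}{132},\qquad \epsilon=\frac{\lambda\alpha f}{22}<\frac1{22}.
$$

Let $E$ be the event that $|\hat\sigma_{XY}-\sigma_{XY}|\le\epsilon\sigma_0$ for all pairs of leaves.

**LEMMA 3.1.** *Assume $E$, and let $\tau$ be a cheap triplet.*

*(i) The three estimates (3.1) for $\tau$ are finite and have error less than $\Delta_{\min}/2$.*

*(ii) Every triplet $\tau'$ with $\hat c(\tau')\le\hat c(\tau)$ satisfies $c(\tau')\le1.1\,c(\tau)$.*

*Proof.* Each pair in $\tau$ has $\sigma\ge\sigma_0$, so $|\hat\sigma/\sigma-1|\le\epsilon$ and $|\hat\Delta-\Delta|\le2\epsilon$. The error in (3.1) is therefore at most $3\epsilon<\lambda\mu/4$. This proves (i).

For (ii), we have $\hat c(\tau')\le\hat c(\tau)\le c(\tau)/(1-\epsilon)$. So each pair in $\tau'$ has $\hat\sigma\ge(1-\epsilon)\sigma_0$, and hence $\sigma\ge\hat\sigma-\epsilon\sigma_0\ge\frac{1-2\epsilon}{1-\epsilon}\hat\sigma$. It follows that $c(\tau')\le c(\tau)/(1-2\epsilon)\le1.1\,c(\tau)$. □

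### 3.2. Outline of the algorithm.

HGT grows a tree $T^*$ with edge lengths $\Delta^*$. For an internal node $Q$, it stores the triplet $\mathit{Def}(Q)$ that created $Q$. For a leaf, $\mathit{Def}(Q)=\{Q\}$. Two leaves $X,Y$ of $T^*$ *match* an edge $QQ'$ if they lie on opposite sides of it and $\{X,Y\}$ meets both $\mathit{Def}(Q)$ and $\mathit{Def}(Q')$.

The first tree is the star on a triplet of least $\hat c$, with lengths given by (3.1). While a leaf is missing, HGT scans the triplets $NXY$ with $N\notin T^*$ and $X,Y\in T^*$ by increasing $\hat c$. For each one, it calls Split-Edge on the edges that $X,Y$ match. A triplet that receives the answer "too close" is discarded permanently. The first insertion ends the scan, and a scan with no insertion ends in failure.

**Split-Edge**, given $QQ'$ and a triplet $NXY$ with center $P$, does the following.

1. Choose $W\in\{X,Y\}\cap\mathit{Def}(Q)$. Use (3.1) to compute $\hat\Delta_{WP}$ from $NXY$ and $\hat\Delta_{WQ}$ from $\mathit{Def}(Q)$, taking $\hat\Delta_{WQ}=0$ if $Q$ is a leaf. Put $t=\pm(\hat\Delta_{WP}-\hat\Delta_{WQ})$, with the plus sign when $W$ is on the side of $Q$. Answer "too close" if $|t|<\Delta_{\min}$. Otherwise answer "outside this edge" if $t<0$.
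2. Compute and test $t'$ in the same way, with $Q$ and $Q'$ exchanged.
3. If no answer has been given, insert $P$ on $QQ'$, attach $N$ to it, and set $\mathit{Def}(P)=\{N,X,Y\}$. The new lengths are

$$
\Delta^*_{PQ}=\frac{\Delta^*_{QQ'}+t-t'}2,\qquad
\Delta^*_{PQ'}=\frac{\Delta^*_{QQ'}-t+t'}2,\qquad
\Delta^*_{NP}=\hat\Delta_{NP}. \tag{3.2}
$$

Ties and unspecified choices may be resolved arbitrarily.

### 3.3. Updating the tree.

We call $T^*$ *sound* if it has the three properties below. By the first, each edge of $T^*$ is a path in $\Psi$. We say that the interior nodes of this path are *hidden* in the edge.

- **(S1)** $T^*$ is the subtree of $\Psi$ spanned by its leaves, with nodes of degree two suppressed. For each internal node $Q$, the triplet $\mathit{Def}(Q)$ is cheap and has center $Q$.
- **(S2)** Every edge $QQ'$ satisfies $|\Delta^*_{QQ'}-\Delta_{QQ'}|<2\Delta_{\min}$ and has a *common leaf*, meaning a member of $\mathit{Def}(Q)\cap\mathit{Def}(Q')$.
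- **(S3)** For each internal node $Q$, the triplet $\mathit{Def}(Q)$ is tame at $Q$ and at every node hidden in an edge incident with $Q$.

By (S1), if $Q$ is an internal endpoint of an edge, then $\mathit{Def}(Q)$ has two leaves on the side of $Q$ and one on the other side.

**LEMMA 3.2.** *Assume $E$, and let $T^*$ be sound. Suppose Split-Edge is called on $QQ'$ and a cheap triplet $NXY$ with center $P$. It answers "too close" only if $P\in\{Q,Q'\}$, and it inserts if and only if $P$ is hidden in $QQ'$. An insertion preserves (S1) and (S2).*

*Proof.* The nodes $P,Q,Q'$ all lie on the path between $X$ and $Y$ in $\Psi$. Let $s$ be the signed distance from $Q$ to $P$ along this path, positive in the direction of $Q'$. Define $s'$ symmetrically. Lemma 3.1(i) gives $|t-s|<\Delta_{\min}$ and $|t'-s'|<\Delta_{\min}$.

Either $s=0$ or $|s|\ge\mu\ge2\Delta_{\min}$. So $|t|<\Delta_{\min}$ exactly when $s=0$, and otherwise $t$ has the sign of $s$. The same holds for $t'$ and $s'$. Since $P$ is hidden in $QQ'$ exactly when $s,s'>0$, the answers are as claimed.

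If $P$ is hidden, then $N$ lies in the branch at $P$ that contains no leaf of $T^*$, so the insertion preserves (S1). Because $\Delta_{PQ}=(\Delta_{QQ'}+s-s')/2$, the error in $\Delta^*_{PQ}$ is less than $(2+1+1)\Delta_{\min}/2=2\Delta_{\min}$. The edge $PQ'$ is symmetric, and Lemma 3.1(i) covers $NP$. Finally, $PQ$ and $PQ'$ have common leaves because $X,Y$ match $QQ'$, and $NP$ has the common leaf $N$. □

### 3.4. Choosing the triplets.

This subsection involves no estimates. A *candidate* is a triplet $NXY$ with $N\notin T^*$ whose center is hidden in an edge that $X,Y$ match. If $X,Y$ match an edge and $U$ is hidden in it, then the third branch at $U$ contains no leaf of $T^*$. So (2.1) supplies a candidate of cost at most $xy+x+y$, with weights taken at $U$.

**LEMMA 3.3.** *A sound tree that lacks a leaf has a candidate of cost at most $120/\gamma^2$.*

*Proof.* The path from a missing leaf to $T^*$ ends at a node hidden in some edge $QQ'$. Name the endpoints so that a common leaf $Z$ is on the side of $Q$. Among the leaves of $\mathit{Def}(Q)$ on the side of $Q$, let $X$ be closest to $Q$. Choose $Y$ likewise for $Q'$. Then $X,Y$ match the edge.

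The leaf $X$ is near $Q$, by (T1) at $Q$ or because $X=Q$. Likewise $Y$ is near $Q'$. At each hidden node, (T1) for $\mathit{Def}(Q')$ shows that $Z$ or $Y$ is near. Since $x\le z$ there, $X$ or $Y$ is near.

Walk from $Q$ to $Q'$ in $\Psi$. Let $V$ be the first node after $Q$ that has $Y$ near it, and let $U$ be the preceding node. Then $X$ is near $U$, and at least one of $U,V$ is hidden. At that hidden node, one of $x,y$ is at most $10$ and the other is at most $10/\gamma^2$. Thus $xy+x+y\le120/\gamma^2$. □

**LEMMA 3.4.** *Let $T^*$ be sound, and let $NAB$ be a candidate whose cost is at most $1.1$ times that of every candidate. Then inserting $NAB$ preserves (S3).*

*Proof.* Let its center $P$ be hidden in $QQ'$. The edges at old nodes can only shrink. So it suffices to show that $NAB$ is tame at the nodes hidden in $QQ'$ and in the new edge $PN$.

Fix a node $U$ hidden in $QQ'$, and take weights and branches at $U$. For every pair $X,Y$ matching $QQ'$, the hypothesis and (2.1) give

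$$
ab\le c(NAB)\le1.1\,(xy+x+y). \tag{3.3}
$$

*Step 1: $A$ or $B$ is near $U$.* Suppose both are far. Choose a common leaf $Z$ of $QQ'$, far if possible. Choose the names so that $Z$ and $A$ are on the side of $Q$. Then $Z$ is the only leaf of $\mathit{Def}(Q')$ on that side.

- If $Z$ is far, the other two leaves of $\mathit{Def}(Q')$ are near, by (T1). So $B\notin\mathit{Def}(Q')$, and matching forces $A=Z$. Put $\tau=\mathit{Def}(Q')$.
- If no common leaf is far, then $A\ne Z$, and matching forces $B\in\mathit{Def}(Q')$. As $B$ is not common, it also forces $A\in\mathit{Def}(Q)$. The leaf of $\mathit{Def}(Q)$ other than $A$ and $Z$ is then near, by (T1). Put $\tau=\mathit{Def}(Q)$.

Either way, $A$ is the only far leaf of $\tau$, so $c(\tau)\le14a$ by (T2). Two pairs of $\tau$ cross the edge, and the cheaper one contains $Z$; call it $Z,Y$. It matches the edge because $Z$ is common, and it has $zy\le7a$ and $z,y\le a$. Now (3.3) gives

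$$10a<ab\le1.1\,(7a+2a)=9.9a,$$

a contradiction.

*Step 2: $NAB$ is tame at $U$.* Rename $A$ and $B$ so that $b\le a$. By Step 1, $b\le10$. Applying (3.3) to the pair $A,B$ gives

$$c(NAB)\le ab+3.2a\le14a,$$

which proves (T2). If $N$ is outside the branch of $A$ and has weight $\nu$, then $c(NAB)\ge ab+\nu a$, so $\nu\le3.2$. Thus every leaf of the triplet outside the branch of $A$ is near, which proves (T1).

*Step 3: the new edge.* Step 2 with $U=P$ shows that $N$ is near $P$. Moving from $P$ toward $N$ decreases the weight of $N$, increases those of $A$ and $B$, and puts $A$ and $B$ in one branch. So (T1) and the bound $c(NAB)\le14\max\{a,b\}$ hold at every node hidden in $PN$. □

### 3.5. Sample size.

**THEOREM 3.5** (Csűrös and Kao [2, Theorem 3.3]). *Let $T$ have $n$ leaves and depth $d$, and let $0<\delta<1$. If*

$$
\ell\ge\frac{5\cdot10^6\,\ln(n^2/\delta)}{(1-\alpha g)^{4d+8}f^2\lambda^2},
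$$

*then with probability at least $1-\delta$, HGT returns a tree $T^*$ such that*

1. *$T^*=\Psi(T)$; and*
2. *$|\Delta^*_{PQ}-\Delta_{PQ}|<\lambda\bigl(-\ln(1-\alpha f)\bigr)$ for every edge $PQ$ of $T^*$.*

*Proof.* We have $\epsilon\sigma_0/\alpha=\lambda f\gamma^{2d+4}/2904$ and $2904^2/2<5\cdot10^6$. By Lemma 2.1, $E$ has probability at least $1-\delta$. Assume $E$. We show by induction that HGT never fails and that all its trees are sound.

Taking a leaf of weight at most $1$ from each branch at an internal node gives a triplet of cost at most $3$. By Lemma 3.1(ii), the initial triplet costs at most $3.3$. It is therefore cheap and satisfies (T2) everywhere. It also satisfies (T1) everywhere, since two far leaves in different branches would cost more than $100$. Together with Lemma 3.1(i), this shows that the initial star is sound.

Now suppose that all trees so far have been sound and that a leaf is missing. Let $\tau$ be a candidate of least cost. By Lemma 3.3, $c(\tau)\le120/\gamma^2$, so $\tau$ is cheap. Its center has never been a node of $T^*$. By Lemma 3.2, it has not been discarded, and it would be inserted if the scan reached it.

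The scan therefore inserts some triplet $\tau'$ with $\hat c(\tau')\le\hat c(\tau)$. By Lemma 3.1(ii),

$$c(\tau')\le1.1\,c(\tau)\le132/\gamma^2 .$$

So $\tau'$ is cheap. By Lemma 3.2, it is a candidate and its insertion preserves (S1) and (S2). By Lemma 3.4, the insertion also preserves (S3).

The final tree is sound and contains every leaf. Statement 1 is then (S1), and statement 2 follows from (S2), since $2\Delta_{\min}=\lambda\mu$. □

## 4. Discussion and future research.

The factor $\gamma^2$ in the definition of a cheap triplet comes only from the lower bound on the closeness of an edge of $\Psi$, used in Lemma 3.3. If the merged edge has closeness at least $\gamma$, like all the others, then $\gamma^2$ can be replaced by $\gamma$. The same proof then gives the exponent $4d+6$ in place of $4d+8$. We do not know the best possible exponent for HGT.

Fast-HGT [3] uses a narrower matching rule, in which one leaf of the pair belongs to $\mathit{Def}(Q)$ and the other to $\mathit{Def}(Q')$. The pairs constructed in §3.4 are of this kind, so Lemmas 3.3 and 3.4 hold for that rule as well.
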